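# Exact Transfer Exponents for Two-Stage Prediction from Few Source Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage predictors learn a feature map offline and then adapt a linear head online. In the theory of Li and Guo, the offline error vanishes if the target head lies in the span of the source heads, or if an excitation condition identifies the parameters. We determine what happens otherwise, for networks with $m$ smooth hidden units. The answer depends on one integer $r$, defined by power-sum equations whose weights are the source heads. With $N$ training samples in dimension $p$, least squares followed by meta-LMS has offline error of order $(p/N)^{1/r}$, up to a logarithm and uniformly over the network. For logistic units, no frozen feature map of dimension at most $p/2-1$ does better. For a single source environment we compute $r$ exactly by counting sign changes of partial sums. A positive environment has $r=2$ at every width $m\ge2$, whereas a random Gaussian environment has $r\sim m$.

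## 1. Introduction

### 1.1. Background

A common way to predict a system in a changing environment is to model its output as $\beta^\tau\phi(\alpha,x)$. The internal parameter $\alpha$ is learned offline, and the environmental parameter $\beta$, or *head*, is tracked online (e.g., [2]). Li and Guo [1] analyzed such a scheme from end to end, with nonlinear least squares (NLS) offline and a meta-LMS algorithm online. Their two phases are joined by a *bridging inequality*,

$$
\mathbb E\big(\beta_t^\tau[\phi(\alpha^*,x_t)-\phi(\hat\alpha,x_t)]\big)^2\le L_1\,\mathbb E\big(\beta_t^{0\tau}[\phi(\alpha^*,x_t)-\phi(\hat\alpha,x_t)]\big)^2+L_0(t), \tag{1.1}
$$

where $\beta_t^0$ and $\beta_t$ are the source and target environments. The offset $L_0$ vanishes when the target lies in the span of the source environments. Outside the span, [1, Appendix A] either keeps the offset or removes it by an excitation condition. For a network trained in one environment, that condition fails when two hidden units coincide, so it gives nothing uniform in $\alpha^*$.

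The theory of representation learning has the same boundary. Its guarantees rest on task diversity [3, 4, 5], which for linear heads is verified through a spanning condition. This includes the bounds for dependent data in [6]. Recent bounds on representations in terms of outputs likewise need a diverse or well-conditioned readout [7, 8], while compactness gives a qualitative statement [9]. Transfer from a single task is known under a nondegeneracy condition on the true function [10]. The classical uniqueness theorems for networks [11, 12] give no rate.

This suggests the following question. *When the source environments do not span, how fast does the offline error vanish uniformly over the network, and how does the rate depend on which environments were used?*

### 1.2. Contributions

We answer this question for one-hidden-layer networks, in terms of an integer $r$ that we call the *order* of the source environments.

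**(i) A bridging inequality without offset.** If two networks have source outputs within $\eta$, their features agree within $C\eta^{1/r}$ after a bounded linear map. The hidden units need not be separated. The spanning condition is exactly the case $r=1$.

**(ii) The exact exponent.** The algorithm of [1] has offline error $(p/N)^{1/r}$ up to a logarithm. We prove a matching lower bound that covers arbitrary frozen features. By contrast, with one source environment, no bound obtained through (1.1) can beat $N^{-1/m}$.

**(iii) A formula for the order.** For one environment, $r-1$ is a maximal number of sign changes of partial sums. Positive environments are the best possible, and Gaussian ones are asymptotically the worst among those of finite order. If $r<m$, every target outside the source line has the same exponent $1/r$.

The closest methods come from finite mixtures. Strong identifiability is due to Chen [13] and Heinrich and Kahn [14], and comparison through moments to Wu and Yang [15] and Doss et al. [16]. Ho and Nguyen [17] showed that solvability of a polynomial system can determine a rate. Those works estimate the mixing distribution or its density. We need the features only up to a bounded linear map, and this leads to a different exponent.

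Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 proves the prediction bounds. Section 5 works through an example, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notation

We write $x^\tau$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $e_j$ for the coordinate vectors. For a law $Q$ on $\mathbb R^p$, let $\|f\|_Q^2=\mathbb E_Q\|f(x)\|^2$. The class $\mathcal Q_M$ consists of the laws with $\mathbb E_Q|\theta^\tau x|^{4m}\le M^{4m}$ for all unit vectors $\theta$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$.

The dependency matrix $\Gamma$ of a finite sequence $(x_t)$ is upper triangular with unit diagonal. For $i<j$, it has $\Gamma_{ij}=(2\sup|P(E'|E)-P(E')|)^{1/2}$, where $E$ is determined by $(x_t)_{t\le i}$ and $E'$ by $(x_t)_{t\ge j}$.

**Definition 2.1.** For a family $\mathcal B=(\beta^1,\dots,\beta^\ell)$ of vectors in $\mathbb R^m$, let

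$$
V_k=\Big\{u\in\mathbb R^m:\ \sum_{j=1}^m\beta_j^i\,u_j^s=0\ \text{ for } 1\le i\le\ell,\ 1\le s\le k\Big\}.
$$

The *order* $r$ of $\mathcal B$ is the least $k\ge1$ with $V_k=\{0\}$. If there is no such $k$, we put $r=\infty$, $1/r=0$ and $V_{r-1}=\bigcap_kV_k$.

### 2.2. Offline-learning phase

Let $\sigma:\mathbb R\to[-1,1]$ be smooth, with each derivative bounded. Let $\mathcal A\subset\mathbb R^p$ be compact, convex and contained in the ball of radius $R\ge1$ about the origin. The features are

$$
\phi(\alpha,x)=\big(\sigma(a_1^\tau x),\dots,\sigma(a_m^\tau x)\big)^\tau,\qquad \alpha=(a_1,\dots,a_m)\in\mathcal M=\mathcal A^m.
$$

The source environments $\beta^1,\dots,\beta^\ell$ are known and have norm at most $B$, where $B\ge1$. For each $i$ we observe $N_1$ trajectories of

$$
y_{t+1}=\beta^{i\tau}\phi(\alpha^*,x_t)+v_{t+1},\qquad 0\le t<T_1 .
$$

The total sample size is $N=\ell N_1T_1$. The estimate $\hat\alpha\in\mathcal M$ minimizes the average squared residual up to an error $\varepsilon^*\ge0$.

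**Assumption 2.1.** The trajectories are independent, and each satisfies the following conditions.

- Its regressors have $\|\Gamma\|^2\le b_1T_1^{b_2}$, where $b_2\in[0,1)$.
- For all real $z$, $\mathbb E[e^{zv_{t+1}}\mid x_{0:t},v_{1:t}]\le e^{z^2\sigma_v^2/2}$.
- The average $\bar P$ of the laws of its regressors lies in $\mathcal Q_M$, and $\bar P\ge\kappa\rho$ for a fixed law $\rho$ and a fixed $\kappa>0$.

*Remark 2.2.* The first two conditions are taken from [1]. The third is a minorization of the kind proved there for bounded nonlinear autoregressions with Gaussian noise.

**Assumption 2.2.** For any distinct $z_1,\dots,z_k\in\mathcal A$ with $k\le2m$, the functions $x^{\mathbf n}\sigma^{(|\mathbf n|)}(z_j^\tau x)$ are linearly independent in $L^2(\rho)$. Here $j\le k$, and $\mathbf n$ ranges over multi-indices with $|\mathbf n|\le2m-1$.

*Remark 2.3.* This is strong identifiability in the sense of [13, 14]. It concerns the type of unit and places no restriction on $\alpha^*\in\mathcal M$. Appendix B verifies it for

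$$
\sigma(z)=\frac1{1+e^{-z}},\qquad x=(\tilde x,1),\qquad \mathcal A=\{a:\|a\|\le R,\ a^\tau e_1\ge1/R\},\quad R\ge2,
$$

whenever $\tilde x$ has a density under $\rho$. The half-space removes the symmetry $\sigma(z)+\sigma(-z)=1$. When $\tilde x\sim N(0,I_{p-1})$ under $\rho$, we call this the *standard model*.

### 2.3. Online-adaptation phase

The target system is

$$
y_{t+1}=\beta_t^\tau\phi(\alpha^*,x_t)+w_{t+1},\qquad 0\le t<T.
$$

Let $\mathcal F_t$ be generated by the training data, $x_{0:t}$ and $w_{1:t}$.

**Assumption 2.3.** The unknown sequence $\beta_t$ is deterministic, with $\|\beta_t\|\le B$. The noise satisfies $|w_{t+1}|\le W$ and $\mathbb E[w_{t+1}|\mathcal F_t]=0$. The average $Q$ of the conditional laws of $x_0,\dots,x_{T-1}$, given the training data, lies in $\mathcal Q_M$ almost surely.

The excess prediction error and the drift are defined by

$$
\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\big[(y_{t+1}-y_{t+1}^{\rm pred})^2-w_{t+1}^2\big],\qquad \delta_T^2=\frac1T\sum_{t<T}\|\beta_{t+1}-\beta_t\|^2 .
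$$

**Algorithm 2.1 (meta-LMS of [1]).** Fix a radius $B'$, a number $\gamma\in(0,1)$, and

$$
d>\frac m{(1-\gamma)^2},\qquad 0<\lambda<\frac1{2(\sqrt m(B+B')+W)^2}.
$$

Let $\Pi$ be the projection onto the ball of radius $B'$. Start from points $\hat\beta_{0,1},\dots,\hat\beta_{0,N_2}$ in this ball, weights $\pi_{0,l}=1/N_2$, and $\bar m_{-1}=0$. At time $t$:

1. Put $\varphi_t=\phi(\hat\alpha,x_t)$, $\bar m_t=\gamma\bar m_{t-1}+\|\varphi_t\|$ and $\mu_t=1/(d+\bar m_t^2)$.
2. Predict $y_{t+1}^{\rm pred}=\sum_l\pi_{t,l}\,\hat\beta_{t,l}^\tau\varphi_t$.
3. Set $\pi_{t+1,l}\propto\pi_{t,l}\exp\{-\lambda(y_{t+1}-\hat\beta_{t,l}^\tau\varphi_t)^2\}$.
4. Set $\hat\beta_{t+1,l}=\Pi\{\hat\beta_{t,l}+\mu_t\varphi_t(y_{t+1}-\hat\beta_{t,l}^\tau\varphi_t)\}$.

## 3. Main Results

Constants $C$ may depend on $\mathcal B$ (hence on $m$ and $\ell$), on $\sigma,B,R,M,W,\kappa,b_1,\sigma_v$, and on the constant $\Lambda$ of Lemma A.1. They do not otherwise depend on $\alpha^*,p,N,T$ or $d$. In the standard model, $\Lambda$ is independent of $p$.

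### 3.1. Bridging Lemma

**Lemma 3.1.** *Let Assumption 2.2 hold and $r<\infty$. There is a constant $K_0$, depending only on $\mathcal B$ and $B$, with the following property. Let $\alpha,\alpha'\in\mathcal M$, let $\|\tilde\beta^i\|\le B$ for $i\le\ell$, and put*

$$
\eta=\max_i\big\|\beta^{i\tau}\phi(\alpha,\cdot)-\tilde\beta^{i\tau}\phi(\alpha',\cdot)\big\|_\rho .
$$

*Then for every $Q\in\mathcal Q_M$ there is an $m\times m$ matrix $K$ such that*

$$
\|K\|\le K_0,\qquad \big\|\phi(\alpha,\cdot)-K^\tau\phi(\alpha',\cdot)\big\|_Q\le C\eta^{1/r}. \tag{3.1}
$$

*Remark 3.2.* Inequality (1.1) applies the same head to the true and the learned features. In (3.1), the learned features receive the head $K\beta_t$. The online phase can track this head without knowing $K$, since its size and drift exceed those of $\beta_t$ by at most the factor $K_0$. The freedom in $\tilde\beta^i$ means that the lemma also applies when the source heads are fitted. The proof is in Appendix A.

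#### 3.1.1. Computing the order

For a single environment $\beta^1=(\beta_1,\dots,\beta_m)$, put $\beta_0=-\sum_{j\ge1}\beta_j$. Each ordering of $\beta_0,\dots,\beta_m$ has partial sums $S_1,\dots,S_m$. Let $\omega$ be the largest number of sign changes of this sequence over all orderings. The following theorem is proved in Appendix C.

**Theorem 3.3.**

*(i) The order is $1$ if and only if $\mathcal B$ spans $\mathbb R^m$. It is at most $2$ if the span contains a vector with all entries positive.*

*(ii) The order is infinite if and only if a nonzero vector in $\{0,1\}^m$ is orthogonal to all the $\beta^i$. Otherwise $r\le m$.*

*(iii) For almost every $\mathcal B$, $r\le\lceil m/\ell\rceil$. Equality holds on a set of positive measure.*

*(iv) If $\ell=1$ and $r<\infty$, then $r=1+\omega$.*

*(v) If $\ell=1$ and $\beta^1\sim N(0,I_m)$, then $r/m\to1$ in probability as $m\to\infty$.*

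*(vi) If $\ell=1$ and $r<m$, the only vectors orthogonal to $V_{r-1}$ are the multiples of $\beta^1$.*

### 3.2. Theorems on the prediction ability

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold and $r<\infty$. For every $\alpha^*\in\mathcal M$, Algorithm 2.1 with $B'=K_0B$ satisfies*

$$
\mathcal E_T\le C\left(\frac{p\,T_1^{b_2}\log(2pN)}{N}+\varepsilon^*\right)^{1/r}+C\left(\frac1d+d\,\delta_T+\frac dT\right)+\frac{\log N_2}{\lambda T}. \tag{3.2}
$$

*Remark 3.5.* The first term is the offline error. The other terms would appear even with $\alpha^*$ known, and they vanish for suitable $d$ when $T\to\infty$ and $\delta_T\to0$. For this class of networks, (3.2) removes both parts of the mismatch term in [1]: the offset and the divergence between the regressor laws.

For lower bounds we use the *independent experiment*. All source and target regressors are i.i.d. with law $\rho$. Given the regressors, the outputs are independent, take the values $\pm2B\sqrt m$, and have the prescribed means. In the standard model this experiment satisfies our assumptions with $b_2=0$ and with constants independent of $p$.

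**Theorem 3.6.** *Consider the independent experiment in the standard model, with $p\ge4$ and $r\le\infty$. Let $\beta_t\equiv\beta$, where $\|\beta\|\le B$ and $\beta$ is not orthogonal to $V_{r-1}$. There is $c>0$, depending only on $\mathcal B,\beta,B$, such that the following hold even if $\beta$ is known.*

*(a) Every predictor satisfies*

$$
\sup_{\alpha^*}\mathcal E_T\ge c\min\{1,\ (p/N)^{1/r},\ p/T\}.
$$

*(b) Suppose $y_{t+1}^{\rm pred}=\hat\beta_t^\tau\hat\psi(x_t)$. Here $\hat\psi$ is any feature map of dimension at most $p/2-1$ built from the training data, and $\hat\beta_t$ is any function of the data preceding $x_t$. Then for every $T$,*

$$
\sup_{\alpha^*}\mathcal E_T\ge c\min\{1,\ (p/N)^{1/r}\}.
$$

Such targets exist because $V_{r-1}\ne\{0\}$. Algorithm 2.1 falls under (b) when $p\ge2m+2$. Combining the two theorems with Theorem 3.3(vi) gives the answer to our question.

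**Corollary 3.7.** *In the setting of Theorem 3.6, let $r<\infty$ and $N\ge p\ge2m+2$. Run Algorithm 2.1 with $B'=K_0B$, $\varepsilon^*=0$, $d=\sqrt T$, and fixed $\gamma,\lambda,N_2$. For all sufficiently large $T$,*

$$
c\,(p/N)^{1/r}\le\sup_{\alpha^*}\mathcal E_T\le C\,(p\log N/N)^{1/r}.
$$

*If $\ell=1$ and $r<m$, this holds for every target $\beta$ of norm at most $B$ that is not a multiple of $\beta^1$.*

### 3.3. Further discussions

**(i) What does online adaptation contribute?** It corrects errors in the features, in addition to finding $\beta$. Without this correction the rate is limited as follows. The argument is the moment-matching one used for mixtures [14, 15].

**Proposition 3.8.** *Consider the independent experiment in the standard model, with $p\ge4$, $\ell=1$ and $r<\infty$. There is $c>0$ such that every estimator $\hat\phi$ based on the training data satisfies*

$$
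\sup_{\alpha^*}\mathbb E\min_P\|\phi(\alpha^*,\cdot)-P\hat\phi\|_\rho^2\ge cN^{-1/m},
$$

*where $P$ ranges over permutation matrices.*

Summing the left side of (1.1) over the targets $e_1,\dots,e_m$ gives $\mathbb E\|\phi(\alpha^*,\cdot)-\phi(\hat\alpha,\cdot)\|_\rho^2$. Hence no choice of $L_1$ and $L_0$ gives a uniform rate better than $N^{-1/m}$.

For a positive source environment, the algorithm nevertheless attains $N^{-1/2}$ up to a logarithm. For $m\ge3$ and fixed $p$, it therefore has a better long-run worst-case rate than any predictor that is told $\beta$ but sees no target outputs.

**(ii) When does offline learning help?** For a constant target, exponential weights over a net of pairs $(\alpha,\beta)$ gives excess error $O(p\log(pT)/T)$ without offline data [18, Chapter 3]. If $T\ge p$ and $N\le p(T/p)^r$, Theorem 3.6(a) gives the lower bound $cp/T$. Improving on purely online prediction by more than a logarithm therefore requires $N>p(T/p)^r$. When $T_1=T$, this means more than $(T/p)^{r-1}$ source trajectories.

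## 4. Proofs of the main theorems

We first bound the source error by the offset argument of [19, 20, 1]. We use Samson's inequality [21, Theorem 2] in the form stated in [1, Lemma B.2]: for bounded $g\ge0$ and $z>0$,

$$
\mathbb Ee^{-z\sum_tg(x_t)}\le\exp\Big(-z\sum_t\mathbb Eg(x_t)+\frac{z^2\|\Gamma\|^2}2\sum_t\mathbb Eg(x_t)^2\Big). \tag{4.1}
$$

**Lemma 4.1.** *Under Assumption 2.1, the error $\hat\eta=\max_i\|\beta^{i\tau}(\phi(\hat\alpha,\cdot)-\phi(\alpha^*,\cdot))\|_\rho$ satisfies*

$$
\mathbb E\hat\eta^2\le C\big(pT_1^{b_2}\log(2pN)/N+\varepsilon^*\big).
$$

*Proof.* For a sample from environment $i$, with regressor $x$ and noise $v$, put $h=\beta^{i\tau}(\phi(\alpha,x)-\phi(\alpha^*,x))$. Then $|h|\le H=2B\sqrt m$. Summing over all samples, define

$$
S(\alpha)=\sum h^2,\qquad Z(\alpha)=\sum vh,\qquad \bar S(\alpha)=\mathbb ES(\alpha).
$$

The definition of $\hat\alpha$ gives $S(\hat\alpha)\le2Z(\hat\alpha)+N\varepsilon^*$. Hence

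$$
\tfrac12\bar S(\hat\alpha)\le\sup_\alpha\big(\tfrac12\bar S-S\big)+\sup_\alpha(4Z-S)+2N\varepsilon^*. \tag{4.2}
$$

For fixed $\alpha$, independence of the trajectories, (4.1) and the noise condition give

$$
\mathbb E\exp\frac{\bar S/2-S}{H^2b_1T_1^{b_2}}\le1,\qquad \mathbb E\exp\frac{4Z-S}{8\sigma_v^2}\le1. \tag{4.3}
$$

Take a $1/(pN)$-net $\mathcal N$ of $\mathcal M$ with $\log|\mathcal N|\le Cp\log(2pN)$. Each $h$ is $C\|x\|$-Lipschitz in $\alpha$, and $\mathbb E\sum\|x\|^2\le NpM^2$. Restricting the suprema in (4.2) to $\mathcal N$ therefore changes their expectations by at most $C$.

By (4.3), the two expected maxima over $\mathcal N$ sum to at most $(H^2b_1T_1^{b_2}+8\sigma_v^2)\log|\mathcal N|$. Finally, $\bar S(\hat\alpha)\ge\kappa N\hat\eta^2/\ell$. ∎

### 4.1. Proof of Theorem 3.4

Condition on the training data. Apply Lemma 3.1 with $\alpha=\alpha^*$, $\alpha'=\hat\alpha$, $\tilde\beta^i=\beta^i$, and the law $Q$ of Assumption 2.3. Put

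$$
\bar\beta_t=K\beta_t,\qquad \varepsilon_t=\beta_t^\tau\phi(\alpha^*,x_t)-\bar\beta_t^\tau\varphi_t.
$$

Then $\|\bar\beta_t\|\le B'$, and

$$
\frac1T\sum_t\mathbb E\varepsilon_t^2\le B^2\|\phi(\alpha^*,\cdot)-K^\tau\phi(\hat\alpha,\cdot)\|_Q^2\le C\hat\eta^{2/r}. \tag{4.4}
$$

We now use the Lyapunov argument of [1], with $\bar\beta_t$ as the comparator. Let

$$
U_t=\|\bar\beta_t-\hat\beta_{t,1}\|^2,\qquad \Delta_t=\beta_t^\tau\phi(\alpha^*,x_t)-\hat\beta_{t,1}^\tau\varphi_t.
$$

Since $\|\varphi_t\|^2\le\bar m_t^2\le d$, we have $1/(2d)\le\mu_t\le1/d$ and $\mu_t\|\varphi_t\|^2\le1/2$. Projection does not increase the distance to $\bar\beta_t$, so

$$
\|\bar\beta_t-\hat\beta_{t+1,1}\|^2\le U_t-2\mu_t(\Delta_t-\varepsilon_t)(\Delta_t+w_{t+1})+\mu_t^2\|\varphi_t\|^2(\Delta_t+w_{t+1})^2.
$$

Replacing $\bar\beta_t$ by $\bar\beta_{t+1}$ increases the left side by at most $4B'K_0\|\beta_{t+1}-\beta_t\|$. Taking conditional expectations and using $2\Delta_t\varepsilon_t\le\Delta_t^2+\varepsilon_t^2$ gives

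$$
\mathbb E[U_{t+1}|\mathcal F_t]\le U_t-\frac{\Delta_t^2}{4d}+\frac{\varepsilon_t^2}d+\frac{mW^2}{d^2}+4B'K_0\|\beta_{t+1}-\beta_t\|.
$$

Sum over $t$ and use $U_0\le4B'^2$ to obtain

$$
\frac1T\sum_t\mathbb E\Delta_t^2\le\frac4T\sum_t\mathbb E\varepsilon_t^2+\frac{4mW^2}d+16B'K_0d\,\delta_T+\frac{16B'^2d}T. \tag{4.5}
$$

The left side is the excess error of the first model. By the choice of $\lambda$, the function $e^{-\lambda z^2}$ is concave on the range of the prediction errors. Aggregation therefore adds at most $\lambda^{-1}\log N_2$ to the cumulative loss [18, Proposition 3.1].

Combine (4.4) and (4.5), and average over the training data. Jensen's inequality gives $\mathbb E\hat\eta^{2/r}\le(\mathbb E\hat\eta^2)^{1/r}$, and Lemma 4.1 completes the proof. ∎

### 4.2. Proof of Theorem 3.6

Choose $u\in V_{r-1}$ with $\|u\|=1$ and $\beta^\tau u\ne0$. Put $q=p-2$, and identify $\mathbb R^q$ with the span of $e_2,\dots,e_{p-1}$. Draw $\theta$ uniformly from $\{\pm q^{-1/2}\}^q$. For $0<\epsilon\le1$, let $\alpha^*$ have the units

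$$
a_j=e_1+\epsilon u_j\theta\in\mathcal A. \tag{4.6}
$$

*Step 1: the data carry little information about $\theta$.* Expand $\sum_j\beta_j^i\sigma(e_1^\tau x+\epsilon u_j\theta^\tau x)$ in $\epsilon$. The terms of degrees $1,\dots,r-1$ vanish because $u\in V_{r-1}$. Each source function thus differs from its value at $\epsilon=0$ by at most $C\epsilon^r|\theta^\tau x|^r$. If $r=\infty$, the difference is zero by the observation at the start of Appendix C. For the target function, the difference is at most $C\epsilon|\theta^\tau x|$.

Two laws on $\{\pm Y\}$ with means $f,f'\in[-Y/2,Y/2]$ have divergence at most $4(f-f')^2/(3Y^2)$. Let $P_\theta$ be the law of all the data, and $P_0$ its law at $\epsilon=0$. Then

$$
D(P_\theta\|P_0)\le C(N\epsilon^{2r}+T\epsilon^2).
$$

The first term is absent if $r=\infty$. In case (b) we use only the law of the training data, so the second term is absent. Choose $\epsilon^2$ to be a small constant times the minimum in the assertion. The relevant divergence is then at most $q/32$.

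*Step 2: no estimated subspace captures $\theta$.* Let $P_{\mathcal S}$ be the projection onto a fixed subspace $\mathcal S\subset\mathbb R^q$ of dimension at most $q/2$. For an independent $g\sim N(0,I_q)$,

$$
\mathbb Ee^{q\|P_{\mathcal S}\theta\|^2/4}=\mathbb Ee^{\sqrt{q/2}\,\theta^\tau P_{\mathcal S}g}\le\mathbb Ee^{\|P_{\mathcal S}g\|^2/4}\le2^{q/4}.
$$

Now let $\mathcal S$ depend on the relevant data. Apply the Donsker–Varadhan inequality to the joint law of $\theta$ and the data, against the product of the prior and $P_0$. It gives

$$
\frac q4\,\mathbb E\|P_{\mathcal S}\theta\|^2\le\frac q{32}+\frac q4\log2.
$$

Since $1/8+\log2<5/6$,

$$
\mathbb E\,\mathrm{dist}(\theta,\mathcal S)^2\ge1/6. \tag{4.7}
$$

*Step 3: a good prediction would give such a subspace.* Define $Jf=(\mathbb E_\rho[f(x)\,e_k^\tau x])_{k=2}^{p-1}$. By Bessel's inequality, $J$ is a contraction from $L^2(\rho)$ to $\mathbb R^q$. The target function $f_\theta$ satisfies

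$$
Jf_\theta=\theta\sum_j\beta_j\chi(\epsilon u_j),\qquad \chi(s)=\mathbb E[\xi_2\sigma(\xi_1+s\xi_2)]=s\,\mathbb E\sigma'(\xi_1)+O(s^2), \tag{4.8}
$$

where $\xi_1,\xi_2$ are independent standard normals. For small $\epsilon$, the coefficient of $\theta$ has modulus at least $c\epsilon$.

Write the prediction as $\hat f_t(x_t)$, where the function $\hat f_t$ depends only on the data preceding $x_t$. We may assume $\hat f_t\in L^2(\rho)$ almost surely, since otherwise the error is infinite. The excess error at time $t$ is $\mathbb E\|\hat f_t-f_\theta\|_\rho^2$.

In case (a), let $\mathcal S$ be the span of $J\hat f_t$. In case (b), let $\mathcal S$ be the image under $J$ of the square-integrable linear combinations of the features. In both cases $J\hat f_t\in\mathcal S$ and $\dim\mathcal S\le q/2$. By (4.7) and (4.8), the excess error is at least $c^2\epsilon^2/6$ at every time. ∎

### 4.3. Proof of Proposition 3.8

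All entries of $\beta^1$ are nonzero by Theorem 3.3(ii). The map $u\mapsto(\sum_j\beta_j^1u_j^s)_{s=1}^{m-1}$ therefore has rank $m-1$ wherever the coordinates of $u$ are distinct, and its level sets there are curves. Choose $u\ne u'$ in $(-1,1)^m$ on the same level set, both with strictly increasing coordinates.

Form two networks by (4.6) with $\theta=e_2$. Their source functions differ by at most $C\epsilon^m|e_2^\tau x|^m$. For $\epsilon=c'N^{-1/(2m)}$ with $c'$ small, Pinsker's inequality puts the training laws within total variation distance $1/2$.

The vector $u'$ is not a permutation of $u$. Applying $J$ to each feature shows that the two feature vectors are at distance at least $c\epsilon$ under every permutation. Le Cam's two-point bound gives the claim. ∎

## 5. An Illustrative Example

Take three hidden units and one source environment. Theorem 3.3 gives the following orders. The rates are those of Corollary 3.7 and Theorem 3.6(b), with logarithms omitted.

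| Source environment | $\beta_0$ | Partial sums of a best ordering | $r$ | Offline error |
|---|---|---|---|---|
| $(1,2,4)$ | $-7$ | $1,-6,-4$ | $2$ | $(p/N)^{1/2}$ |
| $(1,2,-4)$ | $1$ | $1,-3,-1$ | $2$ | $(p/N)^{1/2}$ |
| $(1,-2,4)$ | $-3$ | $1,-1,3$ | $3$ | $(p/N)^{1/3}$ |
| $(2,-2,4)$ | $-4$ | a subset sums to zero | $\infty$ | does not vanish |

In the third row, $u=(4-2\sqrt6,\ 4-\sqrt6,\ 1)$ lies in $V_2$. Spreading three coincident units by the amounts $\epsilon u_j$ changes each feature by order $\epsilon$, but changes the source output only by order $\epsilon^3$. The first row differs by one sign and admits no such perturbation.

## 6. Concluding Remarks

For smooth one-hidden-layer networks, the span condition of [1] is the first level of a hierarchy indexed by $r$. The order gives the exact exponent of the offline error and can be found before any data are collected. It also gives a design rule: if only one source environment is available, choose its entries with a common sign.

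The results have several limitations. The upper and lower bounds differ by $(\log N)^{1/r}$. The constants come partly from compactness, and we do not control their growth with $m$. As in [1], an approximate NLS solution is assumed to be available. The exponent for frozen features when $p<2m+2$, and its analogue for deep networks, are not determined here.

## Appendix A. Proof of Bridging Lemma 3.1

For $F\in C^{2m-1}(\mathbb R^p)$, put

$$
|F|_{\mathcal A}=\max_{0\le s\le2m-1}\ \sup_{a\in\mathcal A}\|D^sF(a)\|,
$$

where derivatives are normed as multilinear forms. The next lemma is a version of the comparisons in [14, 15, 16] for signed measures.

**Lemma A.1.** *Under Assumption 2.2, there is $\Lambda<\infty$ such that*

$$
\Big|\int F\,d\nu\Big|\le\Lambda\,|F|_{\mathcal A}\,\|f_\nu\|_\rho,\qquad f_\nu(x)=\int\sigma(a^\tau x)\,\nu(da),
$$

*for all such $F$ and all signed measures $\nu$ supported on at most $2m$ points of $\mathcal A$.*

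*Proof.* Put $k=2m-1$. For $Z=(z_0,\dots,z_k)\in\mathcal A^{k+1}$, with repetitions allowed, the Kergin interpolant is

$$
I_ZF(z)=\sum_{s=0}^k\int_{\Sigma_s}D^sF\Big(z_0+\sum_{l=1}^st_l(z_l-z_0)\Big)[z-z_0,\dots,z-z_{s-1}]\,dt,
$$

where $\Sigma_s=\{t\in[0,1]^s:\sum_lt_l\le1\}$. It is a polynomial of degree at most $k$ that agrees with $F$ at every $z_l$ [22]. The formula shows that its coefficients are continuous in $Z$ and bounded by $C_p|F|_{\mathcal A}$, where $C_p$ may depend on $p$.

Taking $Z$ to contain the support of $\nu$, and enlarging $C_p$, we get

$$
\Big|\int F\,d\nu\Big|\le C_p|F|_{\mathcal A}\,[\nu],\qquad[\nu]=\max_{|\mathbf n|\le k}\Big|\int a^{\mathbf n}\,d\nu\Big|.
$$

It remains to bound $[\nu]$ by a multiple of $\|f_\nu\|_\rho$. If this were impossible, there would be measures $\nu_n$ with $[\nu_n]=1$ and $\|f_{\nu_n}\|_\rho\to0$. Pass to a subsequence along which the nodes $Z_n$ converge to some $Z$ and all moments of degree at most $k$ converge. Then

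$$
L(F)=\lim_n\int F\,d\nu_n=\lim_n\int I_{Z_n}F\,d\nu_n
$$

exists for every $F$, and $|L(F)|\le C_p|F|_{\mathcal A}$.

The functional $L$ is nonzero on some monomial, and it vanishes on functions that vanish near the points of $Z$. It is thus a nonzero distribution of order at most $k$ with finite support. Such a distribution is a nontrivial combination of derivatives of order at most $k$ at those points [23, Theorem 2.3.4].

For each $x$, $f_{\nu_n}(x)$ converges to $L(a\mapsto\sigma(a^\tau x))$. By Fatou's lemma this limit is zero in $L^2(\rho)$, which contradicts Assumption 2.2. ∎

*Proof of Lemma 3.1.* Fix $g\in L^2(Q)$ with $\|g\|_Q=1$, and let $F(a)=\mathbb E_Q[g(x)\sigma(a^\tau x)]$. Hölder's inequality gives $\|D^sF\|\le\|\sigma^{(s)}\|_\infty M^s$ for $s\le2m-1$. By Leibniz's rule, the powers of $F$ satisfy $|F^s|_{\mathcal A}\le C$ for $1\le s\le r$. Put

$$
u=(F(a_j))_j=\mathbb E_Q[g\,\phi(\alpha,\cdot)],\qquad u'=(F(a_j'))_j=\mathbb E_Q[g\,\phi(\alpha',\cdot)].
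$$

Apply Lemma A.1 to $F^s$ and to $\nu=\sum_j\beta_j^i\delta_{a_j}-\sum_j\tilde\beta_j^i\delta_{a_j'}$. For $i\le\ell$ and $1\le s\le r$, it gives

$$
\Big|\sum_j\beta_j^iu_j^s\Big|\le\Big|\sum_j\tilde\beta_j^i(u_j')^s\Big|+C\eta\le B\|u'\|^s+C\eta. \tag{A.1}
$$

The function

$$
\Omega(u)=\max_{i\le\ell,\ 1\le s\le r}\Big|\sum_j\beta_j^iu_j^s\Big|^{1/s}
$$

is continuous and positively homogeneous of degree one. It is positive away from zero because $V_r=\{0\}$. Hence $\Omega(u)\ge c_0\|u\|$ for some $c_0>0$ depending only on $\mathcal B$.

Since $\eta\le2B\sqrt m$, (A.1) now gives $c_0\|u\|\le B\|u'\|+C\eta^{1/r}$. Put $K_0=\sqrt2B/c_0$. By linearity, every $g\in L^2(Q)$ satisfies

$$
\|u(g)\|^2\le K_0^2\|u'(g)\|^2+\epsilon^2\|g\|_Q^2,\qquad\epsilon=C\eta^{1/r}.
$$

We finish with Douglas's factorization argument [24]. The map $(K_0u'(g),\epsilon g)\mapsto u(g)$ is a well-defined linear contraction on a subspace of $\mathbb R^m\oplus L^2(Q)$. Extend it to a contraction $(G_1,G_2)$ on the whole space, and put $K=K_0G_1^\tau$. Then $\|K\|\le K_0$, and

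$$
\big\|\mathbb E_Q\big[g\,(\phi(\alpha,\cdot)-K^\tau\phi(\alpha',\cdot))\big]\big\|=\epsilon\|G_2g\|\le\epsilon\|g\|_Q .
$$

Each of the $m$ coordinates of $\phi(\alpha,\cdot)-K^\tau\phi(\alpha',\cdot)$ therefore has norm at most $\epsilon$. ∎

## Appendix B. The logistic model

**Verification of Assumption 2.2.** We use poles, as in [12]. Suppose that

$$
\sum_{j,s}P_{js}(x)\,\sigma^{(s)}(z_j^\tau x)=0\quad\rho\text{-a.e.},
$$

where the $P_{js}$ are homogeneous polynomials of degree $s$, not all zero. By analyticity, the identity holds for all $x=(\tilde x,1)$. Discard each $j$ whose polynomials all vanish. For the remaining $j$, let $s_j$ be the largest $s$ with $P_{js}\ne0$.

Write $z_j=(\tilde z_j,b_j)$. The definition of $\mathcal A$ gives $\tilde z_j\ne0$, and $z_j\ne\pm z_l$ for $j\ne l$. A generic $h\in\mathbb R^{p-1}$ therefore has three properties:

- The numbers $c_j=\tilde z_j^\tau h$ are nonzero.
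- $(c_j,b_j)\ne\pm(c_l,b_l)$ for $j\ne l$.
- No polynomial $t\mapsto P_{js_j}(th,1)$ is identically zero.

Set $\tilde x=th$ and continue the identity to complex $t$. The function $\sigma^{(s)}(c_jt+b_j)$ has poles of order $s+1$ exactly at the points $t=(-b_j+\mathrm i\pi n)/c_j$ with $n$ odd.

Choose $j$ with $|c_j|$ maximal, and let $n$ be a large prime. If the corresponding point were also a pole for some $l\ne j$, then $(c_l,b_l)=(n'/n)(c_j,b_j)$ for an integer $n'$ with $0<|n'|<n$. The reduced denominator of $c_l/c_j$ would then be $n$, which is impossible for large $n$. Also $P_{js_j}(th,1)\ne0$ at this point for large $n$. The sum therefore has a pole of order $s_j+1$, a contradiction.

**Independence of the dimension.** In the standard model, suppose $p>p_0=2m+2$. The atoms of $\nu$, together with $e_1$ and $e_p$, lie in a subspace of dimension $p_0$. Identify this subspace isometrically with $\mathbb R^{p_0}$, preserving the first and last coordinate vectors.

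By rotation invariance of the Gaussian law, $\|f_\nu\|_\rho$ equals its counterpart in the standard model of dimension $p_0$. Restricting $F$ to the subspace does not increase $|F|_{\mathcal A}$. We may therefore take $\Lambda$ to be the largest of the constants for the dimensions $2,\dots,p_0$.

## Appendix C. Proof of Theorem 3.3

We begin with an observation that also holds over $\mathbb C$. Suppose $u$ solves the equations defining $V_k$ and has at most $k$ distinct nonzero coordinate values. For each such value, some polynomial of degree at most $k$ equals one there and vanishes at zero and at the other values. Hence *the indicator of each nonzero level set of $u$ is orthogonal to every $\beta^i$.*

### C.1. Parts (i)–(iii)

For (i), note that $V_1$ is the orthogonal complement of the span. If the span contains a positive vector $b$, then $u\in V_2$ gives $\sum_jb_ju_j^2=0$, so $u=0$.

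For (ii), a zero–one vector orthogonal to all the $\beta^i$ lies in every $V_k$. Conversely, if $V_m\ne\{0\}$, the observation produces such a nonzero vector.

For (iii), let $k=\lceil m/\ell\rceil$. Partition the unit sphere according to which coordinates are equal and which are zero. A part with $n$ distinct nonzero values is a manifold of dimension $n-1$. On it, the first $k$ coordinatewise powers of $u$ span a space of dimension $\min(n,k)$. The pairs $(u,\mathcal B)$ with $u$ in this part and $u\in V_k$ thus form a manifold of dimension

$$
n-1+\ell m-\ell\min(n,k)<\ell m.
$$

Its projection to the space of families $\mathcal B$ has measure zero. This proves the upper bound.

Equality is trivial for $\ell\ge m$. Otherwise let $k=\lceil m/\ell\rceil-1$, so that $\ell k\le m-1$. Choose distinct nonzero $u_j$ and put

$$
\beta_j^i=\frac{u_j^{(i-1)k-1}}{\prod_{l\ne j}(u_j-u_l)}.
$$

For $1\le s\le k$, the sum $\sum_j\beta_j^iu_j^s$ is a divided difference, on $m$ nodes, of a monomial of degree at most $m-2$. Hence $u\in V_k$. The Jacobian of these $\ell k$ equations in $u$, with $\mathcal B$ held fixed, is a rescaled Vandermonde matrix of full row rank. By the implicit function theorem, $V_k\ne\{0\}$ for all nearby families.

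### C.2. Part (iv)

By (ii), no nonempty proper subset of $\beta_0,\dots,\beta_m$ has sum zero. For $u\in\mathbb R^m$, put $u_0=0$ and

$$
G_u(t)=\sum_{j=0}^m\beta_j\mathbf 1\{u_j\le t\}.
$$

This step function has compact support and is nonzero if $u\ne0$. Its nonzero values form a subsequence of the partial sums of an ordering. Moreover,

$$
\sum_j\beta_ju_j^s=-s\int t^{s-1}G_u(t)\,dt .
$$

Thus $u\in V_k$ exactly when $G_u$ is orthogonal to all polynomials of degree less than $k$.

A nonzero step function with this property has at least $k$ sign changes, for otherwise one of those polynomials would share its sign pattern. This classical argument [25] shows that $V_{\omega+1}=\{0\}$.

It remains to show that $V_\omega\ne\{0\}$ when $\omega\ge1$.

*Claim.* For any $h_0,\dots,h_\omega$ with strictly alternating signs, there are knots $0=t_0<\dots<t_{\omega+1}=1$ such that $\sum_lh_l\mathbf 1_{[t_l,t_{l+1})}$ is orthogonal to all polynomials of degree less than $\omega$.

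The vectors $h$ with a given alternating sign pattern form a convex set. We show that those admitting knots form a nonempty, open and relatively closed subset of it.

- *Nonempty.* Fix any knots. The $\omega$ linear equations in $\omega+1$ heights have a nonzero solution. It has at least $\omega$ sign changes, so it or its negative has the required pattern.
- *Open.* The Jacobian of the equations in $t_1,\dots,t_\omega$ has entries $(h_{l-1}-h_l)t_l^s$, for $0\le s<\omega$. It is nonsingular.
- *Closed.* Along a sequence of heights converging within the convex set, pass to convergent knots. The limiting function is nonzero and satisfies the equations. If two knots merged, it would have at most $\omega$ steps and hence fewer than $\omega$ sign changes. This is impossible.

The claim follows by connectedness.

Now take an ordering attaining $\omega$, and indices $n_0<\dots<n_\omega$ for which the sums $h_l=S_{n_l}$ alternate in sign. Put $n_{-1}=0$ and $n_{\omega+1}=m+1$. Place the entries in positions $n_{l-1}+1,\dots,n_l$ at the knot $t_l$, and translate all knots so that $\beta_0$ sits at zero. Translation preserves the orthogonality relations. The resulting locations form a nonzero vector in $V_\omega$.

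### C.3. Part (v)

By (ii), $r\le m$ almost surely. Fix a small $\zeta>0$, and split $[3\zeta,1/\zeta]$ into finitely many intervals of length at most $\zeta$. For each interval, pair the positive and negative entries whose magnitudes lie in it, in order of index. By the law of large numbers, the fraction of paired entries tends to $P(3\zeta\le|\xi|\le1/\zeta)$, where $\xi\sim N(0,1)$.

Given the signs and the intervals, the pair sums are independent, symmetric and bounded by $\zeta$. Their total is therefore $O(\sqrt m)$ in probability. There are order $m$ entries of each sign with magnitude in $(\zeta/2,\zeta)$. With probability tending to one, we can add some of these as singletons to bring the total into $[-\zeta,\zeta]$.

Order the pairs and singletons by choosing, whenever possible, one whose sum has sign opposite to the running total. The running total then stays in $[-\zeta,\zeta]$. Put an entry from $(-2\zeta,-\zeta)$ in front; one exists with probability tending to one. All running totals now lie in $(-3\zeta,0)$.

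Write the positive entry of each pair first. Each pair then produces two sign changes, so $\omega$ is at least the number of paired entries. Apply (iv) and let $\zeta\to0$.

### C.4. Part (vi)

Put $k=r-1$, so that $1\le k\le m-2$. Let $P_s(u)=\sum_j\beta_j^1u_j^s$, and let $X\subset\mathbb C^m$ be the common zero set of $P_1,\dots,P_k$.

By the initial observation and (ii), every nonzero point of $X$ has more than $k$ distinct coordinates. All entries of $\beta^1$ are nonzero, so the Jacobian $(s\beta_j^1u_j^{s-1})$ has rank $k$ at such a point. The cone $X$ contains $V_k\ne\{0\}$. It therefore has dimension $m-k\ge2$ and is smooth away from the origin.

The ring $\mathbb C[u]/(P_1,\dots,P_k)$ is thus a complete intersection that is regular in codimension one. By Serre's criterion, it is a product of normal domains [26, Theorem 18.15]. It is graded with degree-zero part $\mathbb C$, so it has no nontrivial idempotents and is a domain.

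Near a nonzero real point, $X$ is the graph of a holomorphic map with real Taylor coefficients. A linear form vanishing on $V_k$ therefore vanishes on a neighborhood of that point in $X$. By irreducibility it vanishes on all of $X$, and so belongs to the prime ideal $(P_1,\dots,P_k)$. The linear forms in this ideal are the multiples of $P_1$. ∎
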